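# Privacy for Free in Wireless Federated Learning: An Elementary Proof of the Optimal Power Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL) with uncoded transmission, receiver noise masks the data of the devices. Liu and Simeone found the power allocation (PA) that minimizes a bound on the optimality gap under differential privacy (DP) and power constraints, and deduced that privacy costs nothing at low signal-to-noise ratio. For $T$ iterations, their proof builds a convex program and solves a Karush–Kuhn–Tucker (KKT) system with $2T+1$ multipliers. This paper derives the theorem from two scalar inequalities. The first is a floor that the power budget places under the noise in the gradient estimate. The second, summed over the iterations, compares any feasible design with the claimed optimum. The argument uses no convexity, differentiation or duality theorem, and it treats orthogonal and non-orthogonal multiple access (OMA and NOMA) in both privacy regimes at once. It also gives a lower bound on the excess cost of every other design, and corrects the original statement at the threshold between the regimes. The underlying privacy and convergence guarantees are proved in full.

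## I. Introduction

In FL, devices train a common model by sending gradients to a server. Gradients can reveal individual samples, and DP [2] limits this leakage by requiring enough noise in what the server observes. On an uncoded wireless link, a device can obtain that noise by adding it or by lowering its power until the channel supplies it.

Liu and Simeone [1, Theorems 1 and 2] determined the best use of these two options over the course of training. Artificial noise is never needed, and above an explicit threshold on the privacy budget the best non-private design is already private. The purpose of this paper is to give a short, elementary proof of their result.

### A. Private Wireless Federated Learning

Seif, Tandon and Li [3] studied artificial noise in over-the-air aggregation, and Koda *et al.* [4] obtained privacy by reducing the transmit power. Reference [1] optimizes both mechanisms across iterations. Its proof changes two variables per iteration to obtain a convex program, writes down eight groups of KKT conditions, and eliminates two families of multipliers.

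Later work on related models also relies on KKT conditions, for example for multi-antenna servers [5, Proposition 4.3] and for zeroth-order training [6]. For time-invariant channels, [7] recovers the optimality of zero artificial noise with one receive antenna and shows that it can fail with several.

### B. Allocation of a Privacy Budget

Without power constraints, the problem is to minimize a weighted sum of variances given a weighted sum of their reciprocals. Hong, Wang and Zhou [8] solve it for private gradient descent. The Cauchy–Schwarz inequality suffices in that case (see, e.g., [9, Lemma 2]), but its equality case may violate a power constraint.

With lower bounds on the variances, passing to reciprocals gives the Neyman allocation problem with upper bounds from survey sampling [10], [11]. The proof in [11, Theorem 1.1] uses convexity, the set of saturated coordinates, and KKT conditions with a multiplier for every bound.

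We do not invoke these results. Our summation step is an instance of Everett's observation [12] that a multiplier can certify optimality by direct comparison. The optimal allocation itself is due to [1].

### C. Contributions and Organization

- **A direct proof of the optimal PA:** The power constraints keep the noise variance $a_t$ of iteration $t$ above a floor $\ell_t$. The claimed optimum has variances of the form $b_t=\max\{\ell_t,s_t\}$, and every $a_t\ge\ell_t$ satisfies
$$a_t-b_t\ \ge\ \frac{(a_t-b_t)^2}{a_t}+s_t^2\Big(\frac1{b_t}-\frac1{a_t}\Big).$$
A weighted sum of this inequality replaces the convex program and the whole KKT system.

- **The set of optimal designs:** The square term identifies all optimal designs and quantifies the loss of any other. In particular, the optimum is unique when the budget equals the threshold, where [1] asserts multiple solutions.

- **Self-contained guarantees:** We prove the privacy and convergence bounds with the constants of [1]. They give the optimization problem its meaning and are not needed to solve it.

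Section II fixes the model. Sections III and IV state the results for OMA and NOMA, Section V works through an example, and Section VI concludes. The main proof is in Appendix C.

## II. Models and Definitions

The model is that of [1], with the iteration index $t=1,\dots,T$ written as a subscript.

### A. Learning Protocol

Device $k=1,\dots,K$ holds a set $\mathcal D_k$ of $D_k$ labelled samples, and $D_{\sf tot}=\sum_kD_k$. For a model $\mathbf w\in\mathbb R^d$, a sample loss $f$ and a regularizer $\lambda r$, the local and global losses are
$$F_k(\mathbf w)=\frac1{D_k}\sum_{u\in\mathcal D_k}f(\mathbf w;u)+\lambda r(\mathbf w),\qquad F=\frac1{D_{\sf tot}}\sum_kD_kF_k.\tag{1}$$
Starting from a fixed $\mathbf w_1$, the server broadcasts $\mathbf w_t$ without error, forms an estimate $\widehat{\mathbf g}_t$ of $\nabla F(\mathbf w_t)$ from the uplink signals, and sets
$$\mathbf w_{t+1}=\mathbf w_t-\eta\,\widehat{\mathbf g}_t.\tag{2}$$

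### B. Communication Model

A *design* consists of scaling factors $\alpha_{k,t}>0$ and artificial noise levels $\sigma_{k,t}\ge0$. Device $k$ sends
$$\mathbf x_{k,t}=\alpha_{k,t}\big(D_k\nabla F_k(\mathbf w_t)+\mathbf n_{k,t}\big),\qquad\mathbf n_{k,t}\sim\mathcal N(0,\sigma_{k,t}^2\mathbf I),\tag{3}$$
over a channel with gain $h_{k,t}$. Under OMA, the server receives $\mathbf y_{k,t}=h_{k,t}\mathbf x_{k,t}+\mathbf z_{k,t}$ for each $k$. Under NOMA, it receives $\mathbf y_t=\sum_kh_{k,t}\mathbf x_{k,t}+\mathbf z_t$. The channel noises are $\mathcal N(0,N_0\mathbf I)$, and all noise vectors are independent.

Given bounds $\|\nabla F_k(\mathbf w_t)\|\le G_{k,t}$, the transmit powers must satisfy
$$\text{(Power constraint)}\qquad p_{k,t}:=\alpha_{k,t}^2\big[(D_kG_{k,t})^2+d\sigma_{k,t}^2\big]\le P.\tag{4}$$
The setting is offline: the gains, the bounds and the design are fixed in advance and do not depend on the samples. As the formulas of [1] presuppose, $P$, $N_0$, $h_{k,t}$ and $G_{k,t}$ are positive.

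### C. Differential Privacy

Two global data sets are *neighbors* if one is obtained from the other by replacing one sample at one device. Let $\mathbf y$ collect all signals received by the server.

**Definition 1 (Differential Privacy [2]).** Let $\epsilon>0$ and $0<\delta<1$. The protocol is $(\epsilon,\delta)$-DP if, for all neighbors $\mathcal D,\mathcal D'$ and all measurable sets $E$,
$$\Pr(\mathbf y\in E\mid\mathcal D)\le e^\epsilon\Pr(\mathbf y\in E\mid\mathcal D')+\delta.\tag{5}$$

Let $q>0$ solve $\sqrt\pi\,qe^{q^2}=1/\delta$. The quantity called $\mathcal R_{\sf dp}(\epsilon,\delta)$ in [1] is
$$\text{(Privacy budget)}\qquad R=\big(\sqrt{\epsilon+q^2}-q\big)^2.\tag{6}$$

### D. Assumptions on the Loss Functions

**Assumption 1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, so that $F(\mathbf w+\mathbf v)\le F(\mathbf w)+\nabla F(\mathbf w)^{\sf T}\mathbf v+\frac L2\|\mathbf v\|^2$ for all $\mathbf w,\mathbf v$.

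**Assumption 2 (Polyak–Łojasiewicz Inequality).** The loss $F$ has a minimum $F^*$, and $\frac12\|\nabla F(\mathbf w)\|^2\ge\mu[F(\mathbf w)-F^*]$ for all $\mathbf w$, where $0<\mu<L$.

**Assumption 3 (Bounded Sample Gradients).** There are constants $\gamma_t>0$ with $\|\nabla f(\mathbf w_t;u)\|\le\gamma_t$ for every possible iterate $\mathbf w_t$ and sample $u$.

Put $\omega_t=(1-\mu/L)^{-t}$. The learning cost and the privacy cost of a sequence $a=(a_1,\dots,a_T)$ of noise variances are
$$J(a)=\sum_{t=1}^T\omega_ta_t,\qquad B(a)=\sum_{t=1}^T\frac{2\gamma_t^2}{a_t}.\tag{7}$$

## III. Orthogonal Multiple Access

The normalized signal $\mathbf y_{k,t}/(h_{k,t}\alpha_{k,t})$ equals $D_k\nabla F_k(\mathbf w_t)$ plus white Gaussian noise of variance
$$a_{k,t}=\sigma_{k,t}^2+\frac{N_0}{(h_{k,t}\alpha_{k,t})^2}\tag{8}$$
per entry. We call $a_k=(a_{k,1},\dots,a_{k,T})$ the *noise profile* of device $k$. The server obtains $\widehat{\mathbf g}_t$ by adding the normalized signals and dividing by $D_{\sf tot}$.

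### A. Differential Privacy Analysis

**Lemma 1 (Privacy Under OMA).** Under Assumption 3, the protocol is $(\epsilon,\delta)$-DP if $B(a_k)\le R$ for every $k$.

*Proof:* See Appendix A.

### B. Convergence Analysis

**Lemma 2 (Optimality Gap Under OMA).** Under Assumptions 1 and 2, with $\eta=1/L$,
$$\mathsf E[F(\mathbf w_{T+1})-F^*]\le\Big(1-\frac\mu L\Big)^T\Big[F(\mathbf w_1)-F^*+\frac d{2LD_{\sf tot}^2}\sum_kJ(a_k)\Big].\tag{9}$$

*Proof:* See Appendix B.

### C. Optimization

The design problem of [1] is to minimize the bound (9) subject to (4) and the condition of Lemma 1. The objective is a sum over devices, and no constraint couples them. A design is therefore optimal exactly when each device solves
$$\text{(OMA problem)}\qquad\min_{\{\alpha_{k,t},\sigma_{k,t}\}_t}J(a_k)\quad\text{s.t.}\quad B(a_k)\le R,\quad p_{k,t}\le P\ \ \forall t.\tag{10}$$
The solution depends on the threshold
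$$\Theta_k=\frac{2P}{N_0}\sum_{t=1}^T\Big(\frac{\gamma_th_{k,t}}{D_kG_{k,t}}\Big)^2.\tag{11}$$

**Theorem 1 (cf. [1, Theorem 1]).** Problem (10) has the following solutions.

- If $\Theta_k\le R$, the unique optimum is $\alpha_{k,t}=\sqrt P/(D_kG_{k,t})$, $\sigma_{k,t}=0$. It is also the unique optimum without the DP constraint, so privacy is free.

- If $\Theta_k>R$, there are infinitely many optima. Exactly one of them minimizes the transmit power, and it does so in every iteration. It is
$$\alpha_{k,t}^*=\min\Big\{\frac{\sqrt{N_0}}{h_{k,t}\sqrt{\gamma_t}}\Big(\frac{\omega_t}{2\zeta_k}\Big)^{1/4},\ \frac{\sqrt P}{D_kG_{k,t}}\Big\},\qquad\sigma^*_{k,t}=0,\tag{12}$$
where $\zeta_k>0$ solves
$$\sum_{t=1}^T2\gamma_t^2\min\Big\{\frac1{\gamma_t}\sqrt{\frac{\omega_t}{2\zeta_k}},\ \frac{Ph_{k,t}^2}{N_0(D_kG_{k,t})^2}\Big\}=R.\tag{13}$$
Such a root exists and can be found by bisection. This design uses less than full power in at least one iteration, and its cost exceeds the optimum without the DP constraint.

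*Proof:* See Appendix C.

Reference [1] assigns the equality $\Theta_k=R$ to the second case. Formulas (12) and (13) do remain valid there. Indeed, (13) then holds exactly when every minimum equals its second argument, which happens for all small $\zeta_k>0$, and (12) returns the full-power design. Only the assertion of multiple optima fails at equality.

## IV. Non-Orthogonal Multiple Access

Under NOMA, the devices align their gradients by choosing $h_{k,t}\alpha_{k,t}=c_t$ for a common $c_t>0$. The normalized signal $\mathbf y_t/c_t$ equals $\sum_kD_k\nabla F_k(\mathbf w_t)$ plus white Gaussian noise of variance
$$a_t=\sum_k\sigma_{k,t}^2+\frac{N_0}{c_t^2}\tag{14}$$
per entry. There is now a single noise profile $a$, and $\widehat{\mathbf g}_t=\mathbf y_t/(c_tD_{\sf tot})$.

### A. Differential Privacy Analysis

**Lemma 3 (Privacy Under NOMA).** Under Assumption 3, the protocol is $(\epsilon,\delta)$-DP if $B(a)\le R$.

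*Proof:* See Appendix A.

### B. Convergence Analysis

**Lemma 4 (Optimality Gap Under NOMA).** Under Assumptions 1 and 2, with $\eta=1/L$, the bound (9) holds with $J(a)$ in place of $\sum_kJ(a_k)$.

*Proof:* See Appendix B.

### C. Optimization

With $\alpha_{k,t}=c_t/h_{k,t}$ in (4), the design problem is
$$\text{(NOMA problem)}\qquad\min_{\{c_t,\sigma_{k,t}\}}J(a)\quad\text{s.t.}\quad B(a)\le R,\quad p_{k,t}\le P\ \ \forall k,t.\tag{15}$$
Define
$$\bar c_t=\sqrt P\,\min_k\frac{h_{k,t}}{D_kG_{k,t}},\qquad\Theta=\frac2{N_0}\sum_{t=1}^T\gamma_t^2\bar c_t^{\,2}.\tag{16}$$

**Theorem 2 (cf. [1, Theorem 2]).** Problem (15) has the following solutions.

- If $\Theta\le R$, the unique optimum is $c_t=\bar c_t$, $\sigma_{k,t}=0$. It is also the unique optimum without the DP constraint, so privacy is free.

- If $\Theta>R$, there are infinitely many optima. Exactly one of them minimizes the transmit power, and it does so at every device and iteration. It is
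$$c_t^*=\min\Big\{\sqrt{\frac{N_0}{\gamma_t}}\Big(\frac{\omega_t}{2\zeta}\Big)^{1/4},\ \bar c_t\Big\},\qquad\sigma^*_{k,t}=0,\tag{17}$$
where $\zeta>0$ solves
$$\sum_{t=1}^T2\gamma_t^2\min\Big\{\frac1{\gamma_t}\sqrt{\frac{\omega_t}{2\zeta}},\ \frac{\bar c_t^{\,2}}{N_0}\Big\}=R.\tag{18}$$
Such a root exists and can be found by bisection. Compared with the optimum without the DP constraint, all devices lower their power in at least one iteration, and the cost is strictly larger.

*Proof:* See Appendix C.

In the first case, the devices at full power are those attaining the minimum in (16). The comment on equality after Theorem 1 applies here as well.

The proof gives more than the statement. If $b$ is the optimal noise profile, then the profile $a$ of any feasible design satisfies
$$J(a)-J(b)\ \ge\ \sum_{t=1}^T\omega_t\frac{(a_t-b_t)^2}{a_t}.\tag{19}$$
The same holds for each device under OMA. In particular, (19) is a lower bound on what a static PA loses in the objective.

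## V. Numerical Example

Take one device and $T=2$, and drop the device index. Let $\mu/L=3/4$, and set $d$, $D$, $P$, $N_0$, $h_t$, $G_t$ and $\gamma_t$ to one. Then $J(a)=4a_1+16a_2$, $B(a)=2/a_1+2/a_2$, and the threshold is $4$.

At $R=4$, the full-power design is feasible and has $a=(1,1)$. Every other design satisfying (4) has $a_1,a_2\ge1$ with at least one strict inequality. The optimum at the threshold is thus unique.

At $R=10/3$, the root is $\zeta=9/2$ and the optimal profile is $(3/2,1)$. Its cost is $22$, against $24$ for an equal split of the budget. The optimal designs are
$$\alpha_1^{-2}=\tfrac32-\sigma_1^2,\quad0\le\sigma_1^2\le\tfrac14,\qquad\alpha_2=1,\quad\sigma_2=0.$$
Along this family, the power in the first iteration rises from $2/3$ to $1$. The second iteration stays at full power.

## VI. Conclusions

Privacy cost and learning cost depend on a design only through its noise profile, and the power budget puts a floor under that profile. Given the floor, one scalar inequality yields the optimal PA of Liu and Simeone. The argument uses nothing about $\omega_t$ and $R$ except their positivity. It therefore applies unchanged to other convergence bounds of the form (7), and to sharper privacy accounting that enlarges $R$.

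## Appendix

### A. Proof of Lemmas 1 and 3

As in [1] and [2, Appendix A], we bound the tail of the log-likelihood ratio. Fix neighbors $\mathcal D,\mathcal D'$ that differ at device $j$. Under OMA, write $a_t$ for $a_{j,t}$.

Condition on the signals of the iterations before $t$, which determine $\mathbf w_t$. The normalized signal carrying the gradient of device $j$ is then Gaussian with covariance $a_t\mathbf I$. Any other signals of iteration $t$ are independent of it and have the same law under both data sets. Write its mean under $\mathcal D$ minus its mean under $\mathcal D'$ as $\sqrt{a_t}\,\mathbf v_t$. Assumption 3 gives $\|\mathbf v_t\|^2\le4\gamma_t^2/a_t$, and hence
$$V:=\sum_t\|\mathbf v_t\|^2\le2R.$$

Work under $\mathcal D$, and let $\sqrt{a_t}\,\boldsymbol\xi_t$ be the noise in that signal. Then $\boldsymbol\xi_t\sim\mathcal N(0,\mathbf I)$ is independent of the past. The log-likelihood ratio of $\mathbf y$ is
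$$\mathcal L=\frac12\sum_t\big(\|\boldsymbol\xi_t+\mathbf v_t\|^2-\|\boldsymbol\xi_t\|^2\big)=S+\frac V2,\qquad S:=\sum_t\mathbf v_t^{\sf T}\boldsymbol\xi_t.$$

The calculation in [1] takes the norms $\|\mathbf v_t\|$ to be constants. In general they depend on the past, so $S$ need not be Gaussian. We add a term that spends the unused budget, a known device in adaptive composition (see, e.g., [13]; general composition theorems are in [14], [15]).

Let $Z\sim\mathcal N(0,1)$ be independent of everything else, and put $S'=S+\sqrt{2R-V}\,Z$. For real $\theta$, averaging over $Z$ gives
$$\mathsf E\,e^{\theta S'-\theta^2R}=\mathsf E\prod_te^{\theta\mathbf v_t^{\sf T}\boldsymbol\xi_t-\theta^2\|\mathbf v_t\|^2/2}=1,$$
because each factor has conditional mean one given the past. Hence $S'\sim\mathcal N(0,2R)$.

By (6), $\epsilon=R+2q\sqrt R$. The independent events $\{\mathcal L>\epsilon\}$ and $\{Z\ge0\}$ therefore together imply $S'>2q\sqrt R$. The Gaussian tail bound $\Pr(Z>x)\le e^{-x^2/2}/(x\sqrt{2\pi})$, at $x=\sqrt2\,q$, yields
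$$\Pr(\mathcal L>\epsilon)\le2\Pr\big(S'>2q\sqrt R\big)\le\frac{e^{-q^2}}{\sqrt\pi\,q}=\delta.$$
On $\{\mathcal L\le\epsilon\}$, the density of $\mathbf y$ under $\mathcal D$ is at most $e^\epsilon$ times its density under $\mathcal D'$. This proves (5). ∎

### B. Proof of Lemmas 2 and 4

This is the standard estimate for inexact gradient descent [16]. Put $\mathbf e_t=\widehat{\mathbf g}_t-\nabla F(\mathbf w_t)$. Apply Assumption 1 with $\mathbf v=-\widehat{\mathbf g}_t/L$, where the cross terms cancel, and then Assumption 2:
$$\begin{aligned}F(\mathbf w_{t+1})-F^*&\le F(\mathbf w_t)-F^*-\frac{\|\nabla F(\mathbf w_t)\|^2}{2L}+\frac{\|\mathbf e_t\|^2}{2L}\\&\le\Big(1-\frac\mu L\Big)\big[F(\mathbf w_t)-F^*\big]+\frac{\|\mathbf e_t\|^2}{2L}.\end{aligned}$$
The mean of $\|\mathbf e_t\|^2$ is $d\sum_ka_{k,t}/D_{\sf tot}^2$ under OMA and $d\,a_t/D_{\sf tot}^2$ under NOMA. Taking expectations and iterating gives both lemmas. ∎

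### C. Proof of Theorems 1 and 2

Problem (10) is problem (15) for device $k$ alone, with $c_t=h_{k,t}\alpha_{k,t}$. It suffices to prove Theorem 2.

*1) The floor.* The power constraints imply $c_t\le\bar c_t$, so
$$a_t\ \ge\ \frac{N_0}{c_t^2}\ \ge\ \frac{N_0}{\bar c_t^{\,2}}=:\ell_t.\tag{20}$$
We have $a_t=\ell_t$ exactly when $c_t=\bar c_t$ and $\sigma_{k,t}=0$ for all $k$. That design is thus the unique optimum without the DP constraint, and its privacy cost is $B(\ell)=\Theta$.

*2) The candidate.* For $\zeta\ge0$, let
$$b_t=\max\big\{\ell_t,\ \gamma_t\sqrt{2\zeta/\omega_t}\big\}.$$
As a function of $\zeta$, the cost $B(b)$ is continuous and non-increasing, starts at $\Theta$, and tends to $0$. If $\Theta\le R$, take $\zeta=0$. Otherwise, bisection gives $\zeta>0$ with $B(b)=R$, which is (18). In both cases, the design named in the theorem is $c_t^*=\sqrt{N_0/b_t}$, $\sigma^*_{k,t}=0$. Its profile is $b$, and it is feasible because $c_t^*\le\bar c_t$ and $B(b)\le R$.

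*3) The comparison.* Let $a$ be the profile of any feasible design. For every $t$,
$$\omega_t\Big[a_t-b_t-\frac{(a_t-b_t)^2}{a_t}\Big]=\omega_tb_t^2\Big(\frac1{b_t}-\frac1{a_t}\Big)\ \ge\ 2\zeta\gamma_t^2\Big(\frac1{b_t}-\frac1{a_t}\Big).\tag{21}$$
Indeed, $\omega_tb_t^2\ge2\zeta\gamma_t^2$. If this is strict, then $b_t=\ell_t$, and $1/b_t-1/a_t\ge0$ by (20).

The right-hand sides of (21) sum to $\zeta[B(b)-B(a)]$. This is non-negative, since either $\zeta=0$ or $B(b)=R\ge B(a)$. Summing (21) therefore proves (19). Consequently, **a feasible design is optimal if and only if its profile is $b$.**

*4) The optimal designs.* If $\Theta\le R$, then $b=\ell$, and the equality case of (20) gives uniqueness.

Let $\Theta>R$. Every optimal design has $N_0/c_t^2\le b_t$, that is, $c_t\ge c_t^*$. Since $p_{k,t}$ is strictly increasing in $c_t$ and in $\sigma_{k,t}$, the candidate minimizes every $p_{k,t}$ among optimal designs, and any other optimum has some larger $p_{k,t}$.

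Finally, $B(b)<B(\ell)$ gives an iteration $t$ with $b_t>\ell_t$. Thus $J(b)>J(\ell)$ and $c_t^*<\bar c_t$, so every device lowers its power in that iteration and all its power constraints there are slack. They remain satisfied for every $c_t$ slightly above $c_t^*$ when we set $\sigma_{1,t}^2=b_t-N_0/c_t^2$. These designs all have profile $b$, so there are infinitely many optima. ∎
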